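# Push-Sign Distributed Dual Averaging: Polynomial Time on Anonymous Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Push-sum allows identical deterministic nodes to average and optimize over one-directional links, using only their out-degrees and the sum of what they receive. Its worst-case convergence time is exponential in the number of nodes $n$. We show that the communication model does not force this cost. We assume synchronous rounds, lossless links with delays at most $\Delta$, and graphs whose union over any $B$ consecutive rounds is strongly connected. A new deterministic protocol, Push-Sign, reaches the exact average of $b$-bit integers in time polynomial in $n$, $B$, $\Delta$ and $b$. The nodes are anonymous, broadcast one bit per round, store $O(b+\log(nt))$ bits at round $t$, and know none of $n$, $B$, $\Delta$. Combined with dual averaging, the protocol minimizes an average of $L$-Lipschitz convex functions with error at most $10RL/\sqrt t$ at every node, where $R^2$ bounds the proximal function at an optimum. This bound holds after a transient that is polynomial in $n$, $B$, $\Delta$ and the dimension.**

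## I. Introduction

This paper gives a deterministic algorithm for distributed convex optimization that needs no more from the network than push-sum does, and whose convergence time is polynomial on every uniformly strongly connected sequence of directed graphs.

Our starting point is the PS-DDA algorithm of Tsianos, Lawlor and Rabbat [1], which joins distributed dual averaging [2] to push-sum [3]. Its nodes need no identifiers, no replies and no doubly stochastic weights. They keep a small state and add up their incoming messages. The error bound in [1] depends on the spectral gap and the smallest stationary probability of the consensus matrix. The authors call the dependence on the latter pessimistic, and they leave the scaling with network size and the analysis of time-varying protocols for future work.

Nedić and Olshevsky [4] later proved convergence of a push-sum subgradient method on time-varying graphs, with worst-case constants that grow like $n^{nB}$; see also the survey [5]. Sharper analyses [6] and optimal methods for given mixing matrices [7], [8] still depend on a spectral gap. On directed graphs this gap can be exponentially small.

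The known polynomial-time alternatives each give up a feature of push-sum. They use doubly stochastic weights [9], node identifiers [10], or random numbers [11], [12]. History trees [13], [14] are deterministic and anonymous, take a linear number of rounds, and extend to directed graphs with known out-degrees. However, their nodes store and transmit structures of size polynomial in $n$, and read incoming messages individually. The anonymous algorithms with short messages in [15], [16] assume undirected links and distinguished nodes. To our knowledge, no deterministic anonymous protocol with logarithmic memory was known to average in subexponential time on time-varying directed graphs.

We give such a protocol, with polynomial time and one-bit messages. The nodes group themselves into classes and keep integer lower bounds on the class sizes. To test a bound, they flood the network from that class and inspect the sign of the first violation of mass conservation. A maximum principle shows that this test never raises a bound that is tight, and that it raises some bound whenever the proportions are wrong. Used inside dual averaging, the protocol gives the centralized rate, up to a universal factor, after a polynomial transient.

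Refining classes and relating their sizes by balance equations are established ideas for anonymous networks [13], [14], [17]. Raising integer lower bounds until they stabilize is familiar from progress measures [18]. Our contribution is the sign test, which recovers the proportions without storing any equations, although every measurement may come from a different graph. The optimization layer adapts communication sliding [19], [7].

Section II gives the model, and Section III recalls why push-sum is slow. Section IV presents the algorithms and the two main theorems. Section V works through an example and Section VI gives extensions. The proofs are in Sections VII and VIII, and Section IX concludes.

## II. Problem and Network Model

There are $n\ge2$ nodes, forming a set $V$. In round $t=1,2,\dots$ the links form a simple directed graph $G(t)$ without loops. Each node either emits a *pulse* or stays silent. A pulse is copied onto every outgoing link of its sender, and each copy arrives at the end of one of the rounds $t,\dots,t+\Delta$.

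At the end of a round, a node learns two numbers: its out-degree in that round, and the total number of pulses that have just reached it. All nodes count rounds and run the same deterministic program. They have no identifiers and cannot distinguish their links. Without the out-degrees, such nodes cannot in general compute an average at all [20].

We assume that the union of any $B$ consecutive graphs is strongly connected. The graphs and delays are otherwise arbitrary. Put
$$D=n(B+\Delta).\tag{1}$$
Throughout, $\log$ has base 2 and $C$ denotes a universal constant that may change between occurrences.

The optimization problem is that of [1]:
$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n h_i(x).\tag{2}$$
The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Each $h_i$ is convex, and at any point of $\mathcal X$ node $i$ can compute a subgradient $g$ with $\|g\|_*\le L$, where $\|\cdot\|_*$ is dual to a given norm $\|\cdot\|$. The proximal function $\psi:\mathbb R^d\to[0,\infty)$ is 1-strongly convex for $\|\cdot\|$, with $\psi(0)=0$. Some minimizer $x^*$ satisfies $\psi(x^*)\le R^2$.

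We choose coordinates in which the Euclidean norm $|\cdot|$ satisfies
$$\|x\|\le|x|\le\kappa\|x\|.\tag{3}$$
John's theorem allows $\kappa\le\sqrt d$, and $\kappa=1$ in the Euclidean case. Note that $|g|\le\|g\|_*$. The nodes know $\mathcal X,\psi,R,L$ and $\kappa$.

We replace $\mathcal X$ by its intersection with $\{\psi\le R^2\}$. Since $\psi(x)\ge\|x\|^2/2$, this gives
$$|x|\le\rho:=\sqrt2\,\kappa R\qquad\text{for all }x\in\mathcal X.\tag{4}$$
As in [1], local operations on real vectors are exact.

## III. The Cost of Push-Sum Consensus

In push-sum, node $i$ holds a sum $s_i$, initially its input, and a weight $w_i$, initially 1. It estimates the average by $s_i/w_i$. In the broadcast version, it gives away a fraction $\theta_i(t)\in[0,1]$ of both quantities in round $t$, divided equally among its out-neighbours.

Directed examples with exponentially slow consensus are well known [21]. The following version, proved in the Appendix, shows that tuning the fractions does not help.

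*Proposition 1:* For every $n=2m+1\ge5$ there are a fixed strongly connected graph and inputs in $\{0,1\}$ with the following property. With no delays and any choice of the fractions $\theta_i(t)$, at every time $t<2^m/6$ some node's estimate is less than half of the true average.

The obstacle is that a substantial amount of mass has to cross a bottleneck. The protocol below needs only one pulse to cross it per measurement.

## IV. Push-Sign Distributed Dual Averaging

### A. Communication primitives

Suppose for now that the nodes share an integer $H\ge D$. A *slot* consists of $H$ active rounds followed by $H$ silent rounds. There are two kinds of slots.

In an **OR slot**, each node starts with a bit. Nodes holding 1 emit a pulse in every active round, and a node that receives a pulse changes its bit to 1. At the end every node holds the OR of the initial bits.

In a **push slot** for a set $S\subseteq V$, the members of $S$ emit a pulse in every active round, and all other nodes stay silent. Each node computes its *imbalance* over the slot,
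$$\phi_i=(\text{copies received by }i)-(\text{copies sent by }i).\tag{5}$$
This is the only use of the out-degrees.

OR slots allow the network to **select** one of the integers held by a nonempty set of nodes. Encode $v$ as $2v$ if $v\ge0$ and as $-2v-1$ otherwise. One OR slot decides whether some member has a code at least as large as a given threshold. Doubling the threshold and then bisecting reveals the largest code to every node.

### B. Push-Sign consensus

The network maintains a partition of $V$ into classes $V_1,\dots,V_k$, with a positive integer weight $\nu_c$ for each class. Of this information, a node stores only $k$, the index of its own class, and the weight of that class. Initially $k=1$ and $\nu_1=1$.

**Read$(v)$**, where node $i$ holds an integer $v_i$. For $c=1,\dots,k$:

1. Select a value $v_{(c)}$ held in $V_c$. Use an OR slot to ask whether any member of $V_c$ holds a different value.
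2. If so, those members form a new class $V_{k+1}$, $k$ increases by one, all weights are reset to 1, and the call ends. We call this a *split*.
3. Otherwise select $\nu_c$ from $V_c$, and add $\nu_cv_{(c)}$ and $\nu_c$ to two running totals.

A call without a split gives every node $\sum_c\nu_cv_{(c)}$ and $\sum_c\nu_c$.

**Probe$(c)$.** Set $S=V_c$ and repeat the following at most $k$ times:

1. Run a push slot for $S$.
2. Call Read$(\phi)$ to obtain $\tau=\sum_{c'}\nu_{c'}\phi_{(c')}$.
3. If $\tau\ne0$, return the sign of $\tau$. Otherwise add to $S$ every node with $\phi_i>0$.

If all $k$ values of $\tau$ are zero, return 0.

**Calibrate.** Make a pass through the classes, probing each in turn. As soon as some Probe$(c)$ returns $+$, increase $\nu_c$ by one and begin a new pass. Stop after a pass with no $+$. If a split occurs, abandon the current probe and restart Calibrate with the new partition.

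**Average$(v)$.** Call Read$(v)$. If there is no split, return $\sum_c\nu_cv_{(c)}/\sum_c\nu_c$. Otherwise run Calibrate and try again. The partition and weights are kept for later calls.

When no bound on $D$ is available, the nodes work in *epochs* of lengths $T=1,2,4,\dots$. An epoch uses $H=\lceil T^{1/6}\rceil$. It opens with $H$ silent rounds, in which arrivals are ignored, and then starts the computation from scratch. A node that finishes in time adopts the result as its estimate at the end of the epoch. Otherwise it keeps its previous estimate.

Early epochs may have $H<D$ and produce meaningless values. To control memory in these epochs, suppose the inputs have absolute value below $2^b$, where $b\ge1$ is known. A node gives up on the epoch if a selection threshold exceeds $2^{b+2}T^2$ or a division by zero arises.

*Theorem 1:* Consider any network satisfying the assumptions of Section II, with integer inputs of absolute value below $2^b$.

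(a) Suppose the nodes share $H\ge D$. Then every call of Average$(v)$ returns exactly $\frac1n\sum_iv_i$, at all nodes in the same round. Any $M$ successive calls, whose inputs may depend on earlier results, take at most
$$C\,nH\,(M+n^4)\,\big(b+\log(nH)\big)\tag{6}$$
rounds in total. Each node uses $O(b+\log(nH))$ bits of memory.

(b) Suppose the nodes know nothing about $n,B,\Delta$, and average one input in epochs. Let $Q=b^2D^6$. Then every estimate equals the exact average at all times $t\ge CQ\log^3Q$. Each node uses $O(b+\log(nt))$ bits at time $t$.

### C. The optimization algorithm

The optimization algorithm also runs in epochs. In an epoch of length $T$, set
$$N=\lceil\kappa\sqrt T\rceil,\qquad J=\Big\lfloor\frac{T}{2N}\Big\rfloor,\qquad K=NJ,$$
$$a=\frac{\sqrt2R}{L\sqrt K},\qquad \lambda=\frac L\rho,\qquad \delta=\frac{\rho}{16N^2}.\tag{7}$$
The epoch is skipped if $J=0$. Otherwise it has $N$ stages, starting from $z_i(0)=y_i(0)=\mu(0)=0$.

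In stage $\ell$, node $i$ performs the local steps $s=(\ell-1)J+1,\dots,\ell J$, one per round:
$$x_i(s)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z_i(s-1)+y_i(\ell-1),x\rangle+\frac\lambda2|x-\mu(\ell-1)|^2+\frac{\psi(x)}a\Big\},\tag{8}$$
$$q_i(s)=y_i(\ell-1)+\lambda\big(x_i(s)-\mu(\ell-1)\big),\tag{9}$$
$$z_i(s)=z_i(s-1)+q_i(s)+g_i(s),\tag{10}$$
where $g_i(s)$ is the subgradient of $h_i$ at $x_i(s)$.

Let $u_i(\ell)$ be the mean of these $J$ iterates. Each node rounds the coordinates of $\sqrt d\,u_i(\ell)/\delta$ to the nearest integers, and the network makes $d$ calls of Average. Here $b$ is the least integer with $2^b>16N^2\sqrt d+1$. Multiplying the results by $\delta/\sqrt d$ gives $\mu(\ell)$. Node $i$ then sets
$$y_i(\ell)=y_i(\ell-1)+\lambda\big(u_i(\ell)-\mu(\ell)\big).\tag{11}$$

The result of the epoch is the Euclidean projection of $\frac1N\sum_{\ell=1}^N\mu(\ell)$ onto $\mathcal X$. We write $\hat x_j(t)$ for the estimate of node $j$ after round $t$. It is initialized at any point of $\mathcal X$.

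*Theorem 2:* Under the assumptions of Section II, let
$$Q=n^6(B+\Delta)^6+(\kappa dn)^3,\qquad T_0=CQ\log^3Q.\tag{12}$$
The algorithm (7)–(11), which uses no knowledge of $n$, $B$ or $\Delta$, satisfies
$$f(\hat x_j(t))-f(x^*)\le\frac{10RL}{\sqrt t}\qquad\text{for all }j\in V\text{ and }t\ge T_0.\tag{13}$$
In each round a node broadcasts one bit and evaluates at most one subgradient. It stores $O(1)$ vectors of $\mathbb R^d$ and $O(\log(ndt))$ further bits.

In the theorem of [1], network quantities multiply $RL/\sqrt t$ and also enter the step size. In Theorem 2 the network affects only the time at which (13) starts to hold, and it does so polynomially.

## V. An Example

Take five nodes with the fixed links $1\to2$, $1\to3$, $2\to4$, $3\to5$, $4\to1$ and $5\to1$. Suppose the classes are $V_1=\{1\}$, $V_2=\{2,3\}$ and $V_3=\{4,5\}$. Calibrate proceeds as follows.

| Weights | Probed class | Successive $\phi/H$, by class | Successive $\tau/H$ | Action |
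|---|---|---|---|---|
| $(1,1,1)$ | 1 | $(-2,1,0)$ | $-1$ | none |
| $(1,1,1)$ | 2 | $(0,-1,1)$, $(2,-1,0)$ | $0,\ 1$ | raise $\nu_2$ |
| $(1,2,1)$ | 1 | $(-2,1,0)$, $(-2,0,1)$ | $0,\ -1$ | none |
| $(1,2,1)$ | 2 | $(0,-1,1)$ | $-1$ | none |
| $(1,2,1)$ | 3 | $(2,0,-1)$ | $1$ | raise $\nu_3$ |

The weights are now the class sizes $(1,2,2)$, and every later $\tau$ is zero. The second row shows why a probe must spread. Its first pulses reach a class that is undercounted by the same factor as $V_2$, so the error becomes visible only one step later.

## VI. Wider Messages, Random Links and Clock Offsets

**Vector messages.** PS-DDA sends a vector in each round. Suppose likewise that a node may broadcast an element of $\{0,1\}^d$, and that receivers see the coordinatewise sum. Read can then process $d$ coordinates in parallel with one shared partition, splitting according to the first coordinate whose check fails. The bound (6) now covers $M$ vector averages, with $d$ times as many bits of memory. The proof of Theorem 2 then gives (13) with
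$$Q=\big(D^6+(\kappa n)^3\big)\log^3(2d).\tag{14}$$

In the Euclidean case this transient is only polylogarithmic in $d$, and the order of (13) is optimal for deterministic anonymous methods that make one first-order oracle call per node and round. Indeed, on a directed cycle with identical functions and no delays, all nodes pass through identical states. The single-machine lower bound $\Omega(RL/\sqrt t)$ for $d>t$ therefore applies [22].

**Random links.** Section VI of [1] discusses i.i.d. protocols. Suppose the graphs $G(t)$ are i.i.d., and the links that appear with probability at least $p$ form a strongly connected graph. Fix $t$ and $\eta\in(0,1)$, and put $B=\lceil p^{-1}\ln(n^2t/\eta)\rceil$.

One such link misses a given window of $B$ rounds with probability at most $\eta/(n^2t)$. By a union bound, the connectivity assumption holds up to time $t$ with probability at least $1-\eta$. Later graphs do not affect $\hat x_j(t)$. Hence (13) holds at time $t$ with that probability, provided $t\ge T_0$ for this value of $B$.

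**Clock offsets.** The nodes may also start up to $\Delta$ rounds apart. Add $H$ silent rounds at the beginning of each slot. Measured on the two local clocks, a copy travels for between $-\Delta$ and $2\Delta$ rounds. Since $2\Delta\le H$, it arrives in the slot in which it was sent. All nodes are active together for at least $H-\Delta\ge(n-1)(B+\Delta)$ rounds. Lemma 1 below uses only these two facts, and the opening silence of an epoch still absorbs older pulses. Both theorems therefore hold with time read on each node's own clock.

## VII. Proof of Theorem 1

Until we reach part (b), assume $H\ge D$.

*Lemma 1:* Suppose no copy is in transit when a slot begins. Then none is in transit when it ends, and an OR slot computes the OR at every node. In a push slot for $S$, let $A_{ij}$ be the number of active rounds of $j$ in which the link $j\to i$ is present. The links with $A_{ij}>0$ form a strongly connected graph, $|\phi_i|\le nH$, and for every $r\in\mathbb R^V$,
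$$\sum_{i\in V}r_i\phi_i=\sum_{j\in S}\sum_{i\in V}A_{ij}(r_i-r_j).\tag{15}$$

*Proof:* Since $\Delta\le H$, every copy arrives within its slot.

In an OR slot with all bits zero, no pulse is sent. Otherwise, suppose the nodes holding 1 form a proper subset of $V$. Within $B$ rounds some link leaves that subset, so within $B+\Delta$ rounds another node holds 1. After $(n-1)(B+\Delta)\le H$ rounds, all nodes hold 1.

In a push slot, strong connectivity follows from $H\ge B$. Moreover,
$$\phi_i=\sum_{j\in S}A_{ij}-\mathbf 1[i\in S]\sum_{l\in V}A_{li}.$$
Both terms lie in $[0,nH]$. Multiplying by $r_i$ and summing gives (15). ∎

The sequence of slots is determined by the outcomes of OR slots. By Lemma 1, all nodes therefore agree on the current instruction, on $k$, and on all selected values and totals.

For the analysis, define the *ratio* of a node $i\in V_c$, and of its class, by
$$r_i=\frac{\nu_c}{|V_c|}.$$
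If Read$(v)$ causes no split, then $v$ is constant on each class, and so
$$\sum_c\nu_cv_{(c)}=\sum_ir_iv_i,\qquad \sum_c\nu_c=\sum_ir_i.\tag{16}$$
The quotient of these totals is the exact average whenever all ratios are equal. The nodes cannot observe the ratios. The next lemma shows that a probe nevertheless behaves predictably at both extremes.

*Lemma 2:* Suppose no split occurs during Probe$(c)$.

(i) If class $c$ has the largest ratio, the probe does not return $+$.

(ii) If class $c$ has the smallest ratio and the ratios are not all equal, the probe returns $+$.

*Proof:* By (15) and (16), each iteration computes
$$\tau=\sum_{j\in S}\sum_{i\in V}A_{ij}(r_i-r_j).\tag{17}$$
The matrix $A$ may change between iterations, but $r$ does not.

(i) Let $W$ be the set of nodes with the largest ratio. Initially $S\subseteq W$. While this holds, every term of (17) is nonpositive. If $\tau<0$, the probe returns $-$. If $\tau=0$, every term vanishes, so every copy was delivered inside $W$. A node joins $S$ only if it received a copy, so $S\subseteq W$ still holds in the next iteration. By induction, the probe never returns $+$.

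(ii) Let $W\ne V$ be the set of nodes with the smallest ratio. While $S\subseteq W$, every term of (17) is nonnegative. As before, either the probe returns $+$, or $\tau=0$ and the updated set $S$ still lies in $W$.

Consider an iteration with $\tau=0$. Since $S$ is a nonempty proper subset of $V$, Lemma 1 shows that some node outside $S$ receives a copy. That node sends nothing, so its imbalance is positive and it joins $S$. There is no split, so $\phi$ is constant on classes and $S$ remains a union of classes. Hence $S$ gains at least one whole class.

The set $W$ contains at most $k-1$ classes. Thus $k$ iterations with $\tau=0$ are impossible, and the probe returns $+$. ∎

*Lemma 3:* At all times $1\le\nu_c\le|V_c|$ for every class. Calibrate makes at most $n$ passes with any one partition. When it stops, all ratios are equal.

*Proof:* The inequalities hold initially and after each split, because classes are nonempty and all weights are then 1.

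Suppose they hold before Probe$(c)$, so that all ratios are at most 1. If $\nu_c=|V_c|$, then class $c$ has the largest ratio, and by Lemma 2(i) its weight is not raised. If $\nu_c<|V_c|$, then $\nu_c+1\le|V_c|$ because both are integers. The inequalities are preserved in either case.

For a fixed partition, $\sum_c\nu_c$ starts at $k$ and never exceeds $n$. Every pass except the last raises it by one, so there are at most $n-k+1$ passes.

Finally, if the ratios are not all equal, Lemma 2(ii) rules out a complete pass without a $+$. ∎

**Proof of part (a).** All ratios are equal initially, since there is one class. They are also equal after each completed Calibrate. Average calls Read$(v)$ only in these states, so by (16) any value it returns is exact.

Both parts of a split class are nonempty, since the selected value is held by some member. Hence there are at most $n-1$ splits and at most $n$ partitions over the whole execution.

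For each partition, Calibrate makes at most $n$ passes. Each pass has at most $n$ probes, and each probe has at most $n$ iterations. Calibration therefore uses at most $n^4$ push slots and $n^4$ calls of Read in total. Average makes at most $M+n-1$ further calls of Read.

Every selected integer has absolute value at most $\max\{2^b,nH\}$. One Read thus takes $O(n(b+\log(nH)))$ slots, each of $2H$ rounds. This proves (6).

A node stores its input, class index, weight, imbalance and membership in $S$, together with a constant number of counters, thresholds and totals. Each has $O(b+\log(nH))$ bits. ∎

**Proof of part (b).** We use an elementary estimate. For every $\varepsilon>0$ there is a constant $C_\varepsilon\ge1$ such that, for all $Q\ge2$,
$$(Q/T)^{1/3}\log T\le\varepsilon\qquad\text{whenever }T\ge C_\varepsilon Q\log^3Q.\tag{18}$$
To see this, note that the left side decreases for $T\ge e^3$, and evaluate it at the threshold.

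Consider an epoch whose length satisfies the condition in (18), with $Q=b^2D^6$. Then $H\ge D\ge n$. The opening silence clears all copies from earlier epochs. All codes are at most $2^{b+1}T^2$, so no node gives up. By part (a), the number of rounds needed is at most
$$H+Cn^5T^{1/6}\,b\log T\le CT\,(Q/T)^{5/6}\log T.$$
This is at most $T$ when $\varepsilon$ is a sufficiently small universal constant.

At time $t$, the last completed epoch has length greater than $t/4$. This proves the time bound.

In every epoch, including those with $H<D$, the cap on thresholds keeps selected values and totals to $O(b+\log T)$ bits. Indices and weights are at most $T$, and pulse counts are at most $nt$. This proves the memory bound. ∎

## VIII. Proof of Theorem 2

We first bound the error of an epoch in which all calls of Average are exact and all stages are completed. We then show that every sufficiently long epoch has these properties.

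The local steps obey a regret bound of the kind known for learning with predictable sequences [23]. Its short proof is in the Appendix.

*Lemma 4:* For every node $i$,
$$\frac1K\sum_{s=1}^K\big\langle g_i(s)+q_i(s),\,x_i(s)-x^*\big\rangle\le\frac{\sqrt2RL}{\sqrt K}.\tag{19}$$

A bar will denote an average over nodes. Define
$$e_i(\ell)=u_i(\ell)-\mu(\ell),\qquad \hat u_i=\frac1N\sum_{\ell=1}^Nu_i(\ell),\qquad \hat\mu=\frac1N\sum_{\ell=1}^N\mu(\ell).$$
The rounding rule, (4) and (11) give
$$|\bar e(\ell)|\le\delta,\qquad|\mu(\ell)|\le2\rho,\qquad|\bar y(\ell)|\le\lambda N\delta.\tag{20}$$

By convexity, the subgradient terms of (19) satisfy
$$\frac1K\sum_{s=1}^K\langle g_i(s),x_i(s)-x^*\rangle\ge h_i(\hat u_i)-h_i(x^*).\tag{21}$$

For the other terms, fix a stage $\ell$. The function
$$x\mapsto\big\langle y_i(\ell-1)+\lambda(x-\mu(\ell-1)),\,x-x^*\big\rangle$$
is convex. Jensen's inequality and (11) therefore give
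$$\frac1J\sum_{s\text{ in stage }\ell}\langle q_i(s),x_i(s)-x^*\rangle\ge\big\langle y_i(\ell)+\lambda(\mu(\ell)-\mu(\ell-1)),\ e_i(\ell)+\mu(\ell)-x^*\big\rangle.\tag{22}$$

Expand the right side into four inner products. After averaging over nodes, two of them are small by (20):
$$\big|\langle\bar y(\ell),\mu(\ell)-x^*\rangle\big|+\lambda\big|\langle\mu(\ell)-\mu(\ell-1),\bar e(\ell)\rangle\big|\le3\lambda\rho N\delta+4\lambda\rho\delta\le7NL\delta.\tag{23}$$

The other two telescope, by the inequality $\langle v-w,v\rangle\ge\frac12(|v|^2-|w|^2)$. For any vectors $\gamma_i$ with $|\gamma_i|\le L$, using $\lambda e_i(\ell)=y_i(\ell)-y_i(\ell-1)$,
$$\sum_{\ell=1}^N\langle y_i(\ell)+\gamma_i,e_i(\ell)\rangle\ge-\frac{L^2}{2\lambda}=-\frac{\rho L}2.\tag{24}$$
Likewise,
$$\lambda\sum_{\ell=1}^N\langle\mu(\ell)-\mu(\ell-1),\mu(\ell)-x^*\rangle\ge-\frac{\lambda\rho^2}2=-\frac{\rho L}2.\tag{25}$$

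Average (19) over the nodes and insert (21)–(25). This yields
$$\frac1n\sum_{i=1}^n\Big[h_i(\hat u_i)-\langle\gamma_i,\hat u_i-\hat\mu\rangle\Big]-f(x^*)\le\frac{\sqrt2RL}{\sqrt K}+\frac{\rho L}N+7NL\delta.\tag{26}$$

Let $\hat x$ be the projection of $\hat\mu$ onto $\mathcal X$. The point $\frac1n\sum_i\hat u_i$ lies in $\mathcal X$ and is within $\delta$ of $\hat\mu$, so $|\hat x-\hat\mu|\le\delta$. Choose $\gamma_i$ to be the subgradient of $h_i$ at $\hat x$. Then
$$h_i(\hat u_i)-\langle\gamma_i,\hat u_i-\hat\mu\rangle\ge h_i(\hat x)+\langle\gamma_i,\hat\mu-\hat x\rangle\ge h_i(\hat x)-L\delta.$$
Since $J\ge1$, we have $K\ge T/4$. Also $8NL\delta=\rho L/(2N)$ and $\rho/N\le\sqrt2R/\sqrt T$. Hence
$$f(\hat x)-f(x^*)\le\frac{\sqrt2RL}{\sqrt K}+\frac{3\rho L}{2N}\le\frac{7\sqrt2}{2}\,\frac{RL}{\sqrt T}\le\frac{5RL}{\sqrt T}.\tag{27}$$

It remains to check that long epochs are completed correctly. Take $Q$ from (12), and let $T$ satisfy the condition in (18) for a small universal $\varepsilon$. Then $H\ge D$. Also $N/T\le2\kappa/\sqrt T\le2(Q/T)^{1/3}\le1/2$, so $J\ge1$. Since $d,N\le T$, we have $b=O(\log T)$. As in the proof of Theorem 1(b), old copies are cleared, no node gives up, and Theorem 1(a) applies.

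The local steps take $K\le T/2$ rounds. By (6) with $M=dN$, the opening silence and all communication together take at most
$$C\big(\kappa dn\,T^{2/3}+n^5T^{1/6}\big)\log T\le CT\,(Q/T)^{1/3}\log T\le\frac T2\tag{28}$$
rounds. Thus the epoch is completed, and (27) holds at every node.

With the vector messages of Section VI, we have $M=N$ and $b=O(\log(2d)\log T)$. The left side of (28) becomes $C(\kappa nT^{2/3}+n^5T^{1/6})\log(2d)\log T$, and the same bound follows with $Q$ from (14).

Finally, the last epoch completed by time $t$ has length $T>t/4$. For $t\ge T_0$ this length satisfies the condition in (18), and (27) gives (13). All means over steps and stages can be kept as running sums, so the memory bound follows as in Theorem 1(b). ∎

## IX. Conclusions and Future Work

On uniformly strongly connected directed networks with synchronous rounds and bounded, lossless delays, out-degrees and summed one-bit messages suffice for exact averaging in polynomial time. The nodes can be deterministic and anonymous, with memory logarithmic in the network size and the elapsed time. For Lipschitz convex optimization, this gives the rate of centralized dual averaging after a polynomial transient, with no dependence on a spectral gap or a stationary distribution.

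These are worst-case results. The exponents are large, we have not tested the algorithm numerically, and push-sum should remain faster on networks that mix well. The best exponent attainable with logarithmic memory is still to be determined. Our protocol also relies on exact pulse counts and on clocks that run at the same rate. Whether polynomial time survives noisy sums or drifting clocks is a natural next question.

## Appendix

**Proof of Proposition 1.** Take nodes $\alpha_0,\dots,\alpha_m$ and $\beta_0,\dots,\beta_m$, and identify $\alpha_m=\beta_m$. Include the links $\alpha_j\to\alpha_{j+1}$ for $0\le j<m$ and $\alpha_j\to\alpha_0$ for $1\le j\le m$, and the corresponding links among the $\beta_j$. Give $\alpha_0$ the input 1 and every other node the input 0. Define
$$\omega(\alpha_0)=0,\qquad\omega(\alpha_j)=2^{j-m-1}\quad(1\le j\le m),\qquad\omega(\beta_j)=1-\omega(\alpha_j).$$

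At every node except $\alpha_0$ and $\beta_0$, the value of $\omega$ equals its mean over the out-neighbours. At these two nodes the difference has absolute value $2^{-m}$. The masses $s$ and $w$ are nonnegative, with totals 1 and $n$, and $\sum_i\omega(i)=n/2$. Therefore
$$\sum_i\omega(i)s_i(t)\le t2^{-m},\qquad\sum_i\omega(i)w_i(t)\ge\frac n2-nt2^{-m}.$$
If $s_i(t)\ge w_i(t)/(2n)$ at every node, these inequalities give $t2^{-m}\ge\frac14-\frac12t2^{-m}$. That is, $t\ge2^m/6$. ∎

**Proof of Lemma 4.** Drop the index $i$, and let
$$\Phi(z)=\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/a\}.$$
Replacing the quadratic term of (8) by its linearization at $x(s)$ leaves the optimality condition unchanged. Thus $x(s)$ also minimizes $\langle z(s-1)+q(s),x\rangle+\psi(x)/a$ over $\mathcal X$, and the minimum value is at least $\Phi(z(s-1))+\langle q(s),x(s)\rangle$. By strong convexity, for every $x\in\mathcal X$,
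$$\begin{aligned}\langle z(s),x\rangle+\frac{\psi(x)}a&\ge\Phi(z(s-1))+\langle q(s),x(s)\rangle+\frac{\|x-x(s)\|^2}{2a}+\langle g(s),x\rangle\\&\ge\Phi(z(s-1))+\langle q(s)+g(s),x(s)\rangle-\frac{aL^2}2.\end{aligned}$$

Minimize over $x$ and sum over $s$. Since $\Phi(0)\ge0$ and $\Phi(z(K))\le\langle z(K),x^*\rangle+R^2/a$, we obtain
$$\sum_{s=1}^K\langle q(s)+g(s),x(s)-x^*\rangle\le\frac{R^2}a+\frac{aL^2K}2=\sqrt2RL\sqrt K.$$
Dividing by $K$ gives (19). ∎
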